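# A Conservation Law for Data-driven Control of Many-Actuator Systems Against False Data Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient controllers use online data in the hope of withstanding false data injection (FDI) attacks that are too strong for a fixed gain. This paper bounds what such data can achieve. We consider any controllable linear plant $(A,B)$ with $m$ independent actuators. The attacker injects a state feedback whose matrix lies in an ellipsoid and switches with dwell-time $\tau\le m$, plus a jitter of relative size $\eta\in(0,1]$. We prove that no deterministic causal controller tolerates an ellipsoid whose geometric-mean radius exceeds $\Theta(\det B'PB)^{-1/(2m)}$. Here $P$ solves a Riccati equation, and $\ln\Theta=O([\tau\ln(5/\eta)+\ln\ln(4\|P\|)]/m)$. A static gain computed offline approaches the same value with $1/(1+\eta)$ in place of $\Theta$. Thus, when $\Theta$ is near one and $\eta$ is small, online data can hardly increase the mean radius of the tolerable ellipsoid, although an example shows that they can greatly change its shape. For networks of identical agents that are large relative to $\tau$, the bound holds without jitter and with $\Theta=1$. For other plants, a jitter-free version holds for controllers of bounded gain and shorter dwell-times.

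## 1. Introduction

*Background and motivation:* An attacker who reads the state of a plant and writes to its actuators can close a second feedback loop around it. Switching the gain of that loop turns the plant into a switched system with unknown modes [2]. The defender may design one robust gain offline [3], or learn the attack online. Liu et al. [1] proposed the second route for attacks that make the offline design infeasible. They proved stability for sufficiently small attacking power and sufficiently large dwell-time. This leaves open the question behind their proposal: how much more attacking power can online data make tolerable?

*Literature review:* Sufficient conditions for stabilizing unknown switched or time-varying systems from data are given in [1,4,5,6]. When the unknown parameters are constant and transients are ignored, adaptation goes far beyond robust linear design [7,8]. When the uncertainty may be an arbitrary nonlinear time-varying operator, nonlinear control has no advantage [9,10]. The attacks of [1] lie between these cases, because a static matrix held for many steps can be partly learned.

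Several results quantify the limits of adaptation. Exact values are known for scalar problems [11,12]. In high dimension, the closest result is that of Chen and Hazan [13]. They showed that an exponentially large transient is unavoidable for fully actuated plants with a sufficiently large unknown state matrix. Such a hard instance does not tell the owner of a given plant at which attacking power the difficulty begins.

*Contributions:* We show that this power is governed by the number $\phi_0=(\det B'PB)^{-1/(2m)}$, which can be computed from offline data.

- c1) For every controllable plant with independent actuators, and attacks with jitter $\eta\in(0,1]$ and dwell-time $\tau\le m$, the largest mean power tolerated by a deterministic causal controller lies between $\phi_0/(1+\eta)$ and $\Theta\phi_0$ (Theorem 3.1 and Corollary 3.1).
- c2) At a fixed factor above $\phi_0$, the least tolerable dwell-time and the logarithm of the least overshoot both grow linearly in $m$. This holds under bounded conditioning and a fixed small jitter (Corollary 3.2).
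- c3) Without jitter, $\phi_0$ is the exact limit for sufficiently large networks of identical agents coupled through their inputs (Theorem 3.2). It is also the asymptotic limit for general plants if gains and conditioning are bounded and $\tau^3\ln(2\tau)=o(m)$ (Theorem 3.3).

As with Bode's integral, the bound constrains an average and permits trade-offs. In Section 4.2, one stored sample enlarges the tolerable ball of attack matrices by an arbitrarily large factor, and comes within a factor of six of our bound.

Some ingredients have precedents. Product constraints on channel uncertainties appear in networked control [14], for static feedback and uncertainty acting on the control signal. Fixing an unknown matrix only along the directions visited so far is a standard device, used in [13]. Lemma 3.1 is a determinant inequality of geometric Brascamp–Lieb type [15], and comparison with a mixture density comes from universal coding [16]. To our knowledge, the resulting limit on adaptive control is new. Unlike [13], we treat deterministic controllers only.

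*Notation:* A prime denotes transposition and $M^\dagger$ is the pseudo-inverse. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x'Mx$. The smallest singular value is $\underline\sigma(M)$, and $\Gamma_\tau$ is the multivariate gamma function.

## 2. Preliminaries and Problem Formulation

### 2.1 Healthy System

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m.\tag{1}$$

**Assumption 2.1 (Controllability).** The pair $(A,B)$ is controllable and $B$ has full column rank.

**Assumption 2.2 (Offline data).** The defender has a noise-free input-state trajectory of (1) whose input is persistently exciting of order $n+1$.

Both assumptions hold throughout. The data determine $(A,B)$ [17], so we let the defender use these matrices freely.

### 2.2 Switched FDI Attack

During operation the actuators receive $u=u_o+u_a$, where $u_o$ is the command and $u_a$ is the false data. A *controller* is any sequence of Borel maps $u_o(t)=\pi_t(x(0),\dots,x(t))$. Its memory, gain and computing power are unrestricted. In particular, it can recover $u_a(t-1)$ at time $t$.

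**Assumption 2.3 (FDI attack).** There are a matrix $W\succ0$, an integer $\tau\ge1$ and a number $\eta\in[0,1]$, all known to the defender, such that
$$u_a(t)=K(t)x(t)+d(t)\tag{2}$$
with the following properties.

- i) *Attacking power:* $K(t)\in\mathcal K_W:=\{K\in\mathbb R^{m\times n}:K'WK\preceq I\}$.
- ii) *Switching frequency:* $K(\cdot)$ changes at most $1+(t_2-t_1)/\tau$ times in any interval $(t_1,t_2]$.
- iii) *Jitter:* $\|d(t)\|_W\le\eta\|x(t)\|$.

The power constraint $\|K\|\le\phi$ of [1] corresponds to $W=\phi^{-2}I$, and there $\eta=0$. The jitter represents any small relative imprecision, such as round-off or drift of the attack matrix. The number of distinct attack matrices is discussed in Remark 3.1.

The *mean power* of the attack is
$$\phi(W):=(\det W)^{-1/(2m)}.$$
It is the radius of the spectral-norm ball with the same volume as $\mathcal K_W$. For the ball $\|K\|\le\phi$ it equals $\phi$.

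### 2.3 System Remodeling and Problem Formulation

Let $x'Px$ be the least value of $\sum_{t\ge0}\|x(t)\|^2$ over the trajectories of (1) that start at $x$. It is standard that $P\succeq I$ and
$$P=I+A'PA-A'PBR^{-1}B'PA,\qquad R:=B'PB.\tag{3}$$
Put $F=-R^{-1}B'PA$, $A_c=A+BF$ and $G=BR^{-1/2}$. Then
$$G'PG=I,\qquad G'PA_c=0,\qquad P=I+A_c'PA_c.$$
Hence $A_c$ is Schur stable and $P=\sum_{j\ge0}(A_c^j)'A_c^j$. With the new input $v=R^{1/2}(u_o+u_a-Fx)$, the attacked system becomes
$$x(t+1)=A_cx(t)+Gv(t),\tag{4}$$
and it conserves energy:
$$\|x(t+1)\|_P^2+\|x(t)\|^2=\|x(t)\|_P^2+\|v(t)\|^2.\tag{5}$$

Let $\Sigma=\sum_{j\ge0}A_c^jGG'(A_c^j)'$, which is positive definite by controllability. We will use
$$\Sigma\preceq P^{-1},\qquad \operatorname{Tr}(A_c^k\Sigma)=\operatorname{Tr}(G'PA_c^kG)=\begin{cases}m,&k=0,\\0,&k\ge1.\end{cases}\tag{6}$$
The inequality holds because (5), with $x(0)=0$, shows that $P^{1/2}[G\ \ A_cG\ \cdots]$ is a contraction.

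Define
$$p=\|P\|,\qquad \theta=\frac{\operatorname{Tr}(P\Sigma)}m,\qquad \phi_0=(\det R)^{-1/(2m)},$$
$$\gamma=\frac{\phi(W)}{\phi_0},\qquad \bar\gamma=\|R^{1/2}W^{-1/2}\|.$$
By (6), $1\le\theta\le\min\{p,n/m\}$. The number $\gamma$ is the geometric mean of the singular values of $R^{1/2}W^{-1/2}$, and $\bar\gamma$ is the largest of them.

A controller *tolerates* $(W,\tau,\eta)$ if $x(t)\to0$ for every initial state and every attack satisfying Assumption 2.3.

**Problem 1.** Determine $\phi^*(\tau,\eta)$, the supremum of $\phi(W)$ over all $W$ for which some controller tolerates $(W,\tau,\eta)$.

## 3. Data-driven Control Against FDI and Its Limits

### 3.1 Data-driven Control Strategies

Two standard designs serve as benchmarks. The first uses offline data only.

**Proposition 3.1.** If $(1+\eta)\bar\gamma<1$, then $u_o=Fx$ makes $\|x(t)\|_P$ decrease geometrically, for every $\tau$. If $\bar\gamma\ge1$, no controller tolerates $(W,1,0)$.

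*Proof.* With $u_o=Fx$ we have $\|v\|\le(1+\eta)\bar\gamma\|x\|$, and (5) gives the first claim.

For the second, let $f$ be a unit vector with $\|R^{1/2}W^{-1/2}f\|=\bar\gamma$, and take $K(t)=\pm W^{-1/2}fx(t)'/\|x(t)\|$. One of the two signs gives $\|v(t)\|\ge\bar\gamma\|x(t)\|$. By (5), $\|x(t)\|_P$ then never decreases. ∎

The second design is the classical projection algorithm of adaptive control. Its robustness to parameter jumps is known; see [18]. We include a proof to display the dependence on $m$.

**Algorithm 1 (Online cancellation of the attack).** Compute $F$ offline and set $\hat K(0)=0$. For $t=0,1,\dots$:

1. Apply $u_o(t)=(F-\hat K(t))x(t)$.
2. Measure $x(t+1)$ and recover $e(t)=u_a(t)-\hat K(t)x(t)$.
3. Let $\hat K(t+1)$ be the point of $\mathcal K_W$ nearest to $\hat K(t)+e(t)x(t)'/\|x(t)\|^2$ in the norm $\|W^{1/2}\cdot\|_F$. Keep $\hat K$ unchanged if $x(t)=0$.

**Proposition 3.2.** If $\tau\ge32p\bar\gamma^2m$ and $\eta\le1/(4\bar\gamma\sqrt p)$, then Algorithm 1 guarantees
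$$\|x(t)\|\le\sqrt p\;e^{5\bar\gamma^2m-t/(4p)}\|x(0)\|.$$

*Proof.* A state that reaches zero stays there, so assume $x(t)\neq0$. Let
$$\Phi_t=\|W^{1/2}(K(t)-\hat K(t))\|_F^2,\qquad a_t=\frac{\|(K(t)-\hat K(t))x(t)\|_W^2}{\|x(t)\|^2}.$$
Then $\Phi_0\le m$ and $\Phi_t\le4m$. Without a switch, Pythagoras' theorem and nonexpansiveness of the projection give $\Phi_{t+1}\le\Phi_t-a_t+\eta^2$. A switch adds at most $4m$. Hence
$$\sum_{s<t}a_s\le5m+4mt/\tau+\eta^2t.$$
Moreover, $\|v(t)\|^2\le2\bar\gamma^2(a_t+\eta^2)\|x(t)\|^2$. By (5), each step multiplies $\|x\|_P^2$ by at most $\exp(-1/p+2\bar\gamma^2(a_t+\eta^2))$. The product over $t$ steps is at most $\exp(10\bar\gamma^2m-t/(2p))$. ∎

### 3.2 Theoretical Limits

A controller can predict the attack only on the span of the states seen since the last switch. The attacker's remaining freedom is therefore measured by the determinant of the Gram matrix of these states. The next lemma compares this determinant with the volume of the inputs that could have produced the states.

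**Lemma 3.1.** Let $Y\succ0$ be a $t\times t$ matrix and let $y>0$. Write $x(0)=\Sigma^{1/2}\xi$, and regard the trajectory of (4) as a linear function of $w=(\xi,v(0),\dots,v(t-1))$. With $X=[x(0)\ \cdots\ x(t-1)]$, define the symmetric matrix $H$ by
$$w'Hw=x(0)'(\Sigma^{-1}-P)x(0)+\operatorname{Tr}(YX'X)+y\|x(t)\|_P^2.\tag{7}$$
Then $H\succ0$ and $\det H\ge(\det Y)^m\,y^{m\theta}$.

*Proof.* By (5) and (6), the map
$$U:w\mapsto\big((\Sigma^{-1}-P)^{1/2}x(0),\ \operatorname{vec}X,\ P^{1/2}x(t)\big)$$
is an isometry. We have $H=U'JU\succ0$ with $J=\operatorname{diag}(I,\,Y\otimes I,\,yI)$. For an orthonormal eigenbasis $(w_i)$ of $H$, Jensen's inequality gives
$$\ln\det H=\sum_i\ln\big((Uw_i)'J(Uw_i)\big)\ge\operatorname{Tr}\big(U'(\ln J)U\big).$$

Let $w$ be standard Gaussian. The last trace equals
$$\operatorname{Tr}\big((\ln Y)\,\mathbb E[X'X]\big)+(\ln y)\,\mathbb E\|x(t)\|_P^2.$$
The state is then stationary with covariance $\Sigma$, and $\mathbb E[x(s)'x(s+k)]=\operatorname{Tr}(A_c^k\Sigma)$. So (6) gives $\mathbb E[X'X]=mI$, while $\mathbb E\|x(t)\|_P^2=m\theta$. ∎

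We can now state the main result. Define
$$\Theta=\Theta(\tau,\eta):=\left[50\Big(\frac5\eta\Big)^{\tau+1}\log_2\frac{4\sqrt p}{\eta}\right]^{1/m}.\tag{8}$$

**Theorem 3.1.** Let $1\le\tau\le m$, $\eta\in(0,1]$ and $\gamma>\Theta$. For every controller there are an initial state $x(0)\ne0$ and an attack satisfying Assumption 2.3, with $K(\cdot)$ constant on each interval $[j\tau,(j+1)\tau)$, such that
$$\|x(j\tau)\|\ge\frac1{8\sqrt p}\Big(\frac\gamma\Theta\Big)^{j\tau/\theta}\|x(0)\|\qquad\text{for all }j\ge1.\tag{9}$$

*Proof.* We construct a random attack and show that (9) holds with positive probability. Call $[j\tau,(j+1)\tau)$ block $j$, and put
$$\rho=(\gamma/\Theta)^{1/\theta}\le\gamma,\qquad \mu=\frac{\eta\gamma}{2\sqrt p}.$$

*i) Construction of the attack.*

Draw $x(0)\sim N(0,\Sigma)$. Independently, draw $Z_0,Z_1,\dots$ i.i.d. and uniformly from
$$\mathcal Z=\{Z\in\mathbb R^{m\times\tau}:\|Z\|\le1\}.$$
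For $x(s)\ne0$, define
$$k_s=\Big\lfloor\log_2\frac{2\|x(s)\|}{\sqrt m\,\mu^s}\Big\rfloor,\qquad \delta_s=\frac\eta4\sqrt m\,\mu^s2^{k_s},$$
so that
$$\frac\eta4\|x(s)\|<\delta_s\le\frac\eta2\|x(s)\|.\tag{10}$$

Let $X_j\in\mathbb R^{n\times\tau}$ collect the states of block $j$, and let $D_j$ be the diagonal matrix of the corresponding $\delta_s$. Let $C_j$ be upper triangular with positive diagonal and
$$C_j'C_j=X_j'X_j+D_j^2.$$
The column $c_s$ of $C_j$ that belongs to time $s$ depends only on the states up to time $s$. In block $j$, inject
$$u_a(s)=W^{-1/2}(Z_jc_s+g_s),\qquad g_s=\beta_s\frac\eta2\|x(s)\|f.\tag{11}$$
Here $f$ is a unit vector with $\|BW^{-1/2}f\|=\|BW^{-1/2}\|$. The sign $\beta_s\in\{\pm1\}$ maximizes $\|x(s+1)\|$, with $+1$ in case of a tie.

Since $R\preceq pB'B$, we have $\|BW^{-1/2}\|\ge\gamma/\sqrt p$. The choice of sign therefore ensures
$$\|x(s+1)\|\ge\mu\|x(s)\|.\tag{12}$$
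Almost surely, the state never vanishes and $k_s$ is nondecreasing.

*ii) Admissibility.*

The matrix with upper block $Q_1=X_jC_j^{-1}$ and lower block $Q_2=D_jC_j^{-1}$ has orthonormal columns. Also, $C_j=Q_1'X_j+Q_2'D_j$. Hence (11) has the form (2) with the constant matrix
$$K_j=W^{-1/2}Z_jQ_1'\in\mathcal K_W,$$
and $\|d(s)\|_W\le\delta_s+\|g_s\|\le\eta\|x(s)\|$. Thus Assumption 2.3 holds.

*iii) Counting patterns.*

Let $\mathcal E_0$ be the event $\sqrt m/2\le\|x(0)\|\le4\sqrt m$. We have $\mathbb E\|x(0)\|^2=m$ and $\mathbb E\|x(0)\|^4\le3m^2$. The Paley–Zygmund and Markov inequalities give
$$\Pr(\mathcal E_0)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.$$

Fix a positive multiple $t$ of $\tau$, and let
$$\mathcal E_t=\mathcal E_0\cap\Big\{\|x(t)\|\le\frac{\sqrt m\,\rho^t}{2\sqrt p}\Big\}.$$
On this event,
$$0\le k_0\le\dots\le k_t\le b:=\lfloor t\log_2(\gamma/\mu)\rfloor.$$
Call $(k_s,\beta_s)_{s<t}$ the *pattern* of the trajectory. The number of patterns that can occur on $\mathcal E_t$ is at most
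$$2^t\binom{b+t}t\le\Big(2e\log_2\frac{4\sqrt p}\eta\Big)^t.\tag{13}$$

*iv) Probability of one pattern.*

Fix a pattern, and consider the closed loop in which $k_s$ and $\beta_s$ are frozen at these values. In this loop each $D_j$ is deterministic. Whenever the true loop has the given pattern, the two trajectories agree up to time $t$.

Put $y=4\rho^{-2t}$. By (10), it suffices to bound the probability, in the frozen loop, of
$$\mathcal S=\big\{y\|x(t)\|_P^2\le m,\ \text{ and }\ \|x(s)\|\le4\delta_s/\eta\text{ for all }s<t\big\}.$$

Let $z_s$ be the column of $Z_j$ that belongs to time $s$, and let $r_s$ be the corresponding diagonal entry of $C_j$. Then
$$v(s)=\bar v(s)+r_sR^{1/2}W^{-1/2}z_s,$$
where $\bar v(s)$ and $r_s$ are Borel functions of $x(0),z_0,\dots,z_{s-1}$. Substitute $v(s)$ for $z_s$, one time step after another. Each substitution is affine with Jacobian $(\gamma r_s)^m$. Given $x(0)$, the density of $(v(0),\dots,v(t-1))$ is therefore at most
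$$\gamma^{-mt}\prod_{j<t/\tau}\frac{\det(X_j'X_j+D_j^2)^{-m/2}}{\operatorname{vol}\mathcal Z}.\tag{14}$$

We use two classical formulas, which follow from the multivariate gamma and beta integrals [19, Chs. 2–3]. For a $\tau\times\tau$ matrix $S\succ0$, $k\ge0$ and $\tau\le m$,
$$\int_{Y\succ0}(\det Y)^{k/2}e^{-\operatorname{Tr}(SY)/2}\,dY=\Gamma_\tau\Big(\frac{k+\tau+1}2\Big)\det(S/2)^{-(k+\tau+1)/2},$$
$$\operatorname{vol}\mathcal Z=\pi^{m\tau/2}\,\Gamma_\tau\Big(\frac{\tau+1}2\Big)\Big/\Gamma_\tau\Big(\frac{m+\tau+1}2\Big).$$
Let $Y_j\succ0$ be independent auxiliary random matrices with densities proportional to $e^{-\operatorname{Tr}(D_j^2Y_j)/2}$. Taking $k=m$ and $k=0$ gives, for fixed $X_j$,
$$\mathbb E_{Y_j}\Big[\frac{(\det Y_j)^{m/2}}{(2\pi)^{m\tau/2}}e^{-\operatorname{Tr}(Y_jX_j'X_j)/2}\Big]=\frac{\det(X_j'X_j+D_j^2)^{-m/2}}{\operatorname{vol}\mathcal Z}\,\det(I+D_j^{-1}X_j'X_jD_j^{-1})^{-(\tau+1)/2}.$$

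On $\mathcal S$, the diagonal entries of the last matrix are at most $25/\eta^2$. By Hadamard's inequality, its determinant is at most $(5/\eta)^{2\tau}$. With $Y=\operatorname{diag}(Y_j)$, expression (14) is therefore bounded on $\mathcal S$ by
$$\gamma^{-mt}(5/\eta)^{(\tau+1)t}\;\mathbb E_Y\Big[\frac{(\det Y)^{m/2}}{(2\pi)^{mt/2}}e^{-\operatorname{Tr}(YX'X)/2}\Big].$$

Multiply this by the standard Gaussian density of $\xi=\Sigma^{-1/2}x(0)$ and by $e^{(m-y\|x(t)\|_P^2)/2}$, which is at least one on $\mathcal S$. Use $\|\xi\|^2\ge x(0)'(\Sigma^{-1}-P)x(0)$, and integrate over all $w$. For each $Y$ this is the Gaussian integral of the form (7), so
$$\begin{aligned}\Pr(\mathcal S)&\le\gamma^{-mt}(5/\eta)^{(\tau+1)t}e^{m/2}\;\mathbb E_Y\big[(\det Y)^{m/2}(\det H)^{-1/2}\big]\\&\le\gamma^{-mt}(5/\eta)^{(\tau+1)t}e^{m/2}y^{-m\theta/2}\end{aligned}$$
by Lemma 3.1. Since $\theta\ge1$, we have $e^{m/2}y^{-m\theta/2}\le\rho^{m\theta t}=(\gamma/\Theta)^{mt}$. Definition (8) now yields
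$$\Pr(\mathcal S)\le\Big(50\log_2\frac{4\sqrt p}\eta\Big)^{-t}.\tag{15}$$

*v) Conclusion.*

By (13) and (15), $\Pr(\mathcal E_t)\le(e/25)^t$. The sum of these bounds over $t\ge1$ is $e/(25-e)<1/8$. So some outcome lies in $\mathcal E_0$ and in none of $\mathcal E_\tau,\mathcal E_{2\tau},\dots$. For this outcome, $\|x(0)\|\le4\sqrt m$ gives (9). ∎

**Corollary 3.1 (Conservation law).** For $1\le\tau\le m$ and $\eta\in(0,1]$,
$$\frac{\phi_0}{1+\eta}\le\phi^*(\tau,\eta)\le\Theta(\tau,\eta)\,\phi_0.$$
The lower bound is approached by the static gain $F$.

*Proof.* The upper bound is Theorem 3.1. For the lower bound, apply Proposition 3.1 with $W=c^2R$ and let $c$ decrease to $1+\eta$. ∎

For instance, $\Theta<1.05$ when $m=10^4$, $\tau\le50$, $\eta=10^{-3}$ and $p\le10^6$. On every such plant, online data add at most about five percent to the tolerable mean power.

To describe what happens above $\phi_0$, define the *overshoot* of a controller as the supremum of $\|x(t)\|/\|x(0)\|$. The supremum is over all $t$, all $x(0)\ne0$, and all admissible attacks whose matrix never switches.

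**Corollary 3.2 (Cost of exceeding $\phi_0$).** Fix $1<\gamma_1\le\gamma_2$, $p_1\ge1$ and $0<\eta\le1/(4\gamma_2\sqrt{p_1})$. There are constants $c,C,m_1>0$, depending only on these numbers, such that the following hold whenever $m\ge m_1$, $p\le p_1$ and $\gamma_1\le\gamma\le\bar\gamma\le\gamma_2$.

- s1) The least $\tau$ for which some controller tolerates $(W,\tau,\eta)$ lies in $[cm,Cm]$.
- s2) The infimum of the overshoot over all controllers lies in $[e^{cm},e^{Cm}]$.

*Proof.* Proposition 3.2 gives both upper bounds. For the lower bounds, take $\tau=\lfloor c_0m\rfloor$ with $c_0=\min\{1,\ln\gamma_1/(4\ln(5/\eta))\}$. For large $m$ we have $\Theta\le\sqrt{\gamma_1}$, so Theorem 3.1 excludes this dwell-time and all smaller ones. The case $j=1$ of (9) uses a single matrix, and gives an overshoot of at least $\gamma_1^{\tau/(2p_1)}/(8\sqrt{p_1})$. ∎

**Remark 3.1 (Number of attack matrices).** In [1] the attacker holds $M=2^m$ matrices, whereas the divergent attack above may use a new matrix in every block. With $M$ freely chosen matrices acting on all channels, (9) holds for $j\le M$. In particular, the overshoot bound needs only one. At the price of doubling $\eta$, divergence can also be achieved with a finite set fixed in advance, by rounding each $W^{1/2}K_j$ to an $\eta$-net of the unit ball. That set may be much larger than $2^m$.

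### 3.3 Attacks Without Jitter

Consider a network of $N$ identical agents, each with $n_0$ states and $m_0$ inputs:
$$B=I_N\otimes B_0,\qquad A=I_N\otimes A_0+BL,\qquad W=I_N\otimes W_0.\tag{16}$$
The coupling matrix $L$ is arbitrary, and both the controller and the attacker are centralized. For these plants the law holds with no loss.

**Theorem 3.2.** Let (16) hold with $N\ge n_0+2\tau m_0$. For every controller there are an initial state $x(0)\ne0$ and an attack satisfying Assumption 2.3 with $\eta=0$, with $K(\cdot)$ constant on each interval $[j\tau,(j+1)\tau)$, such that
$$\|x(t)\|_P\ge\gamma^{t/\theta}\|x(0)\|_P\qquad\text{for all }t\ge0.\tag{17}$$
In particular, for single-input agents, some controller tolerates the ball $\|K\|\le\phi$ at dwell-time $\tau$ without jitter if and only if $\phi<\phi_0$.

*Proof.* Neither $P$ nor $A_c$ depends on $L$. So (4) consists of $N$ uncoupled copies of one agent, whose matrices we mark with a subscript $0$. The agent and the network have the same $\gamma$ and $\theta$. Arrange states as $n_0\times N$ matrices and inputs as $m_0\times N$ matrices, with one column per agent. Take $x(0)=[\Sigma_0^{1/2}\ \ 0]$, so that $\|x(0)\|_P^2=m_0\theta$.

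*i) Construction of the attack.*

Let $s$ lie in block $j$. Orthonormalize $x(j\tau),\dots,x(s)$ in the Frobenius inner product to obtain $q_{j\tau},\dots,q_s$, and put $r_s=\langle q_s,x(s)\rangle$. Suppose inductively that $r_s>0$ and that the linear map $K_j$ has been defined on $q_{j\tau},\dots,q_{s-1}$. This determines
$$\bar v(s)=R^{1/2}\big(u_o(s)-Fx(s)+K_j(x(s)-r_sq_s)\big).$$

Choose $E_s\in\mathbb R^{m_0\times N}$ with orthonormal rows that are orthogonal to all rows of
$$x(j\tau),\qquad \bar v(j\tau),\dots,\bar v(s),\qquad E_{j\tau},\dots,E_{s-1}.$$
There are at most $n_0+(2\tau-1)m_0$ such rows, so this is possible. Set $K_jq_s=W_0^{-1/2}E_s/\sqrt{m_0}$. Then
$$v(s)=\bar v(s)+M_sE_s,\qquad M_s=r_sR_0^{1/2}W_0^{-1/2}/\sqrt{m_0}.$$
By (4) and the choice of $E_s$,
$$v(s)E_s'=M_s,\qquad x(l)E_s'=0\quad\text{for }j\tau\le l\le s.\tag{18}$$
Since $x(s+1)E_s'=G_0M_s\ne0$, it follows that $r_{s+1}>0$, and the induction continues.

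At the end of the block, extend $K_j$ by zero on the orthogonal complement of the $q_s$. Then $W^{1/2}K_j$ is a partial isometry, so $K_j\in\mathcal K_W$.

*ii) Proof of (17).*

Fix $t\ge1$, and let $y=m_0\theta/\|x(t)\|_P^2$. Let $Y$ be block diagonal, its $j$th block being $m_0$ times the inverse Gram matrix of the states $x(s)$, $s<t$, in block $j$. Then $\det Y=\prod_{s<t}(m_0/r_s^2)$.

Let $H$ be the matrix (7) for one agent, and let $w_i$ describe the trajectory of agent $i$. Summing (7) over the agents gives
$$\sum_{i=1}^Nw_i'Hw_i=(n_0-m_0\theta)+m_0t+m_0\theta=n_0+m_0t.\tag{19}$$

Complete squares in the order $v(t-1),\dots,v(0)$:
$$w'Hw=\xi'H_{-1}\xi+\sum_{s=0}^{t-1}\|v(s)-\ell_s\|_{H_s}^2,\qquad \det H=\prod_{s=-1}^{t-1}\det H_s.$$
Here $\ell_s$ is the optimal value of $v(s)$ when (7) is minimized over $v(s),\dots,v(t-1)$. Since $Y$ is block diagonal, this minimization depends on the past only through $x(j\tau),\dots,x(s)$. So $\ell_s$ is a linear function of these states, and the function is the same for all agents.

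In matrix form, (18) therefore gives $(v(s)-\ell_s)E_s'=M_s$. Right multiplication by $E_s'$ does not increase the Frobenius norm, so (19) implies
$$\operatorname{Tr}H_{-1}+\sum_{s=0}^{t-1}\operatorname{Tr}(M_s'H_sM_s)\le n_0+m_0t.$$
The matrices on the left have $n_0+m_0t$ positive eigenvalues in total. The arithmetic–geometric mean inequality and Lemma 3.1 yield
$$1\ge\det H\prod_{s<t}(\det M_s)^2\ge y^{m_0\theta}\prod_{s<t}\Big(\frac{m_0}{r_s^2}\cdot\frac{\gamma^2r_s^2}{m_0}\Big)^{m_0}=y^{m_0\theta}\gamma^{2m_0t}.$$
Since $y=\|x(0)\|_P^2/\|x(t)\|_P^2$, this is (17).

If $m_0=1$, then $\gamma=\bar\gamma$, and Proposition 3.1 completes the last claim. ∎

For a general plant, the jitter can be removed if the controller has bounded gain. The gains in [1, Theorem 3.1] are shown there to have this property.

**Theorem 3.3.** Let $1\le\tau<m$ and $\epsilon\in(0,1]$, and let the controller satisfy $\|u_o(t)\|\le\kappa\|x(t)\|$ for all $t$. Put
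$$\tilde B=BW^{-1/2},\qquad \Lambda=\|A\|+\kappa\|B\|+3\|\tilde B\|,\qquad \omega=\frac{\epsilon\,\underline\sigma(\tilde B)}{\Lambda\sqrt\tau},\qquad \Theta=\Theta(\tau,\omega^{\tau^2}).$$
If $\gamma>\Theta$, then (9) holds for some $x(0)\neq0$ and some attack that equals $u_a(t)=K_jx(t)$ on each interval $[j\tau,(j+1)\tau)$, with $K_j\in(1+2\epsilon)\mathcal K_W$.

*Proof.* Repeat the proof of Theorem 3.1 with $\eta=\omega^{\tau^2}$ and a different $g_s$. Parts iii)–v) use only two properties of $g_s$: it is a Borel function of the states and signs up to time $s$, and (12) holds.

In block $j$, let $\varrho_s$ be the distance from $x(s)$ to the span of the earlier states of the block. Let $q_s$ be the corresponding Gram–Schmidt unit vector, with $q_s=0$ if $\varrho_s=0$. Since $\tau<m$, we can select measurably a unit vector $f_s$ such that $\tilde Bf_s$ is orthogonal to $x(j\tau),\dots,x(s)$. Set
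$$g_s=\frac\epsilon{\sqrt\tau}\sum_{l=j\tau}^s\beta_lf_lq_l'x(s).$$
Choose $\beta_s$ to maximize the distance from $x(s+1)$ to the span of $x(j\tau),\dots,x(s)$. Then
$$\varrho_{s+1}\ge\omega\Lambda\varrho_s,\qquad \|x(s+1)\|\le\Lambda\|x(s)\|.$$
The second bound uses $\|c_s\|\le2\|x(s)\|$ and $\|g_s\|\le\|x(s)\|$. Consequently $\varrho_s\ge\omega^{s-j\tau}\|x(s)\|$, and
$$\|x(s+1)\|\ge\omega^\tau\Lambda\|x(s)\|\ge\mu\|x(s)\|.$$
So (12) holds, and (9) follows.

It remains to write the attack without jitter. The Gram matrix of the normalized columns of $X_j$ has trace $\tau$ and determinant at least $\omega^{\tau(\tau-1)}$. The product of any $\tau-1$ of its eigenvalues is at most $e$, so its smallest eigenvalue is at least $\omega^{\tau(\tau-1)}/e$. By (10) and $\omega\le\epsilon$,
$$D_j^2\preceq\tfrac e4\,\omega^{\tau^2+\tau}X_j'X_j\preceq\epsilon^2X_j'X_j.$$
Hence $\|C_jX_j^\dagger\|\le1+\epsilon$. On block $j$, the attack equals $K_jx(s)$ with
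$$W^{1/2}K_j=Z_jC_jX_j^\dagger+\frac\epsilon{\sqrt\tau}\sum_{l=j\tau}^{(j+1)\tau-1}\beta_lf_lq_l'.$$
The last term has Frobenius norm $\epsilon$, so $\|W^{1/2}K_j\|\le1+2\epsilon$. ∎

For fixed $\epsilon$, and with $p$ and $\Lambda/\underline\sigma(\tilde B)$ bounded, the factor $\Theta$ in Theorem 3.3 tends to one whenever $\tau^3\ln(2\tau)=o(m)$.

## 4. Examples

Both examples use the ball $\|K\|\le\phi$ and no jitter.

### 4.1 Network of Power Generators

Take the generator model used in [1], with its two identical input channels merged:
$$A_0=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B_0=\begin{bmatrix}0\\1\end{bmatrix}.$$
Connect $N$ generators by any linear coupling that enters through the actuated equation. Then
$$P_0=\operatorname{diag}(1,2),\qquad R_0=2,\qquad \Sigma_0=I/2,\qquad \theta=3/2.$$

By Theorem 3.2, for every $\tau\le(N-2)/2$, the tolerable powers are exactly those with $\phi<1/\sqrt2$. The offline gain $F$ tolerates all of them, so online data add nothing in this range. For $N=102$ and $\phi=1$, every controller faces a constant attack matrix and an initial state for which $\|x\|_P$ grows by a factor of at least $2^{50/3}>10^5$ in 50 steps.

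### 4.2 A Network Where One Sample Helps

The geometric mean $\gamma$ in our bounds cannot be replaced by $\bar\gamma$. Fix $\alpha\in(0,1]$ and take $N$ copies of the controllable agent
$$h_1^+=\alpha^2u_1,\quad h_2^+=h_1,\quad h_3^+=h_2,\quad y_1^+=\alpha^2u_2,\quad y_2^+=y_1+\alpha^{-2}h_3.$$
Below, each signal is a vector in $\mathbb R^N$.

Minimizing the state energy after an input pulse gives $R_0=\operatorname{diag}(\tfrac12+3\alpha^4,\ 2\alpha^4)$. Hence
$$\phi_0=\alpha^{-1}(1+6\alpha^4)^{-1/4}<1/\alpha.$$
By Proposition 3.1, any design that is valid under arbitrary switching requires $\phi<\sqrt2$. This includes every fixed gain certified by a common quadratic Lyapunov function.

The following controller tolerates $\phi=1/(6\alpha)$. It makes each even-time state a small approximate copy of the next state, and uses the attack on the copy to predict the next attack.

Put $\zeta=\alpha^{-2}h_3$. The values $\zeta(t),\zeta(t+1),\zeta(t+2)$ can be read from $x(t)$. Define
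$$\begin{aligned}t\text{ even:}&\quad y^*(t)=-\alpha\zeta(t+1),&&\hat u(t)=0,\\ t\text{ odd:}&\quad y^*(t)=-\zeta(t)+\alpha\zeta(t+1),&&\hat u(t)=u_a(t-1)/\alpha.\end{aligned}$$
Apply $u_o(t)=(0,\ \alpha^{-2}y^*(t+1))-\hat u(t)$.

Let $e=(e_1,e_2)=u_a-\hat u$. Then $\zeta(t+3)=e_1(t)$, and $h_i(t)=\alpha^2e_1(t-i)$ for $t\ge3$. For even $s\ge4$, substitution gives
$$\begin{aligned}
y_1(s)&=-\alpha\zeta(s+1)+\alpha^2e_2(s-1),\\
y_2(s)&=\alpha\zeta(s)+\alpha^2e_2(s-2),\\
y_1(s+1)-y_1(s)/\alpha&=\alpha\zeta(s+2)+\alpha^2e_2(s)-\alpha e_2(s-1),\\
y_2(s+1)-y_2(s)/\alpha&=-\alpha\zeta(s+1)+\alpha^2e_2(s-1)-\alpha e_2(s-2).
\end{aligned}$$
Let $\bar e(t)=\max_{1\le i\le4}\|e(t-i)\|$. For $t\ge4$ it follows that
$$\|x(t)\|\le\sqrt{11}\,\alpha\bar e(t)\quad(t\text{ even}),\qquad \|x(t)-x(t-1)/\alpha\|\le\sqrt{30}\,\alpha\bar e(t)\quad(t\text{ odd}).$$

If there is no switch at time $t$, then $e(t)$ equals $K(t)$ times the corresponding vector, so $\|e(t)\|\le0.913\,\bar e(t)$. At a switch, $\|e(t)\|\le(3/\alpha)\bar e(t)$. Thus $\bar e$ grows only at switches, and it shrinks by the factor $0.913$ over any four consecutive steps without one. For $\tau\ge50\ln(4/\alpha)$, both $\bar e$ and $x$ decay exponentially, for every $N$.

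If also $N\ge4\tau+5$, Theorem 3.2 applies. The largest tolerable radius then lies between $1/(6\alpha)$ and $1/\alpha$. On this family, a single recent sample, as advocated in [1], gives an unbounded improvement as $\alpha\to0$ and is within a factor of six of optimal.

## 5. Conclusions

For a plant with many actuators, one determinant computed from offline data bounds the mean attacking power that a deterministic controller can tolerate. With small positive jitter and $\Theta$ near one, a static gain nearly attains this bound. Under bounded conditioning and a fixed small jitter, exceeding it by a fixed factor requires a dwell-time proportional to the number of actuators and an exponentially large overshoot. Within the bound, online data can still move tolerance from some input directions to others.

Without jitter, the bound was proved at dwell-times proportional to $m$ for networks of identical agents. For general plants it was proved at shorter dwell-times under a gain bound. Removing these two restrictions, and treating randomized controllers against attack matrices fixed in advance, remain open.
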